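# Subset search on causal DAGs within a sublogarithmic factor of the best algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subset search, we must orient a given set $T$ of edges of a causal DAG with few adaptive single-vertex interventions. Choo and Shiragur introduced the problem and proposed judging an algorithm against the best algorithm that does not know the ground truth. Existing guarantees instead use the verification number, which can be smaller than this optimum by a factor $\Omega(\log n)$.

We give a randomized polynomial time algorithm whose expected number of interventions is within a factor $O(\sqrt{\log n}\,\log\log n)$ of the best randomized algorithm, for every essential graph and every $T$. The factor falls to $O(\log\omega\,(\log\log n)^2)$ when the clique number $\omega$ is small. The previous bound was $O(\log n\log\omega)$. For deterministic algorithms we determine the approximation threshold: a greedy rule achieves $1+\ln|T|$, even with vertex costs, and $(1-\varepsilon)\ln|T|$ is impossible unless P = NP.

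## 1 Introduction

Observational data leave some edges of a causal graph undirected, and the experiments that direct them are expensive. Often only a few of these edges matter, such as those around one gene. Choo and Shiragur [CS23a] formalized this task as *subset search*. They measured algorithms against the subset verification number $\nu_1(G^*,T)$, the number of interventions needed by someone who already knows the true DAG $G^*$. Having shown that an adaptive adversary can force a ratio linear in the number $n$ of vertices, they proposed comparing with the best algorithm that does not know $G^*$.

We take up that proposal under the same assumptions: faithfulness, causal sufficiency and ideal atomic interventions.

**Definition 1 (Cost of the best algorithm).** Fix an essential graph and target edges $T$. Consider all adaptive algorithms that always orient $T$, with no limit on computation.

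- $\mathrm{OPT}$ is the minimum over randomized algorithms of the maximum over ground truths of the expected number of interventions. The ground truth is fixed before any coin is tossed.
- Given positive vertex costs, $\mathrm{OPT}_{\det}$ is the minimum over deterministic algorithms of the maximum over ground truths of the total cost.

Shiragur, Zhang and Uhler [SZU23] orient $T$ with $O(\log n\log\omega)\cdot\nu_1(G^*,T)$ expected interventions, which gives the same ratio against $\mathrm{OPT}$. No comparison with verification numbers can give a sublogarithmic ratio. On a path with every edge a target, each DAG in the equivalence class has verification number 1, while $\mathrm{OPT}=\Theta(\log n)$. To do better, an algorithm has to recognize where searching is harder than verifying.

### 1.1 Our contributions

#### 1.1.1 Randomized subset search

We approximate $\mathrm{OPT}$ within $O(\sqrt{\log n}\log\log n)$ on all instances, and within $O((\log\log n)^3)$ when $\omega$ is polylogarithmic. To our knowledge, these are the first sublogarithmic ratios for subset search. The main tool takes a set of targets and returns either a short plan for orienting them or a distribution of DAGs on which every algorithm is slow.

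#### 1.1.2 Deterministic subset search

The best polynomial time ratio against $\mathrm{OPT}_{\det}$ is $(1+o(1))\ln|T|$, unless P = NP. Thus the randomized optimum, although it is the smaller benchmark, is the easier one to compete with.

### 1.2 Organization

Section 2 gives background. Section 3 states the results and the lemmas behind them. These rest on a combinatorial problem about labelled items, which Section 4 solves. The remaining proofs are in the appendix.

## 2 Preliminaries and related work

We write $\log$ for $\log_2$ and assume that $n$ exceeds a suitable constant.

### 2.1 Basic graph definitions

Let $H=(V,E)$ be the graph of undirected edges of the essential graph. It is chordal, and $\omega$ is its clique number. It suffices to work on $H$, with $T\subseteq E$ [CS23a, Theorem 7]. We view an edge as the set of its two ends. We write $T(X)$ for the targets inside $X\subseteq V$, and $N(X)$ for the neighbours of $X$ outside $X$.

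An *orientation* always means an acyclic orientation without v-structures, so all its parent sets are cliques. We write $\mathrm{Pa}(x)$ and $\mathrm{Des}(x)$ for parents and descendants, with square brackets when $x$ is included.

A set is *ancestral* if it contains the parents of its vertices. Replacing the arcs inside an ancestral set by any orientation of that induced subgraph gives an orientation of $H$. No parent set outside it changes.

**Fact A** [TY84]. *Maximum cardinality search* repeatedly selects a vertex with the most previously selected neighbours, breaking ties arbitrarily. On a chordal graph, directing edges from earlier to later vertices gives an orientation. In particular, any clique can come first, in any order.

### 2.2 Interventions

An intervention on $x$, or *query*, reveals $\mathrm{Pa}(x)$. An edge is *oriented* once all orientations consistent with the answers agree on it. The other edges form the *chain components*. We ignore chain components consisting of one vertex.

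**Fact B** [HB12; CS23a, Theorem 7]. Chain components are induced subgraphs. The consistent orientations are exactly those that keep the oriented edges and choose an orientation of each chain component. All vertices of a chain component have the same parents outside it.

Orientations restrict to induced subgraphs. We may therefore run an algorithm on $H[X]$ alone, and whatever it orients there is also oriented in $H$. We call this *restriction*.

**Lemma 2** (cf. [SZU23]). *The set $\mathrm{Des}[x]$ is the connected component of $x$ in $H-\mathrm{Pa}(x)$. After $x$ is queried, each chain component is contained in $\mathrm{Des}(x)$ or disjoint from $\mathrm{Des}[x]$.*

### 2.3 Clique trees and convexity

A connected chordal graph has at most $n$ maximal cliques. They are the nodes of a *clique tree*, in which the nodes containing any given vertex form a subtree [BP93].

A *branch* of a clique $K$ is a connected component of $H-K$. An edge $e\not\subseteq K$ meets exactly one branch, denoted $Y_e$. Given nonnegative weights on vertices or edges, $K$ is a *centroid* if those meeting any one branch carry at most half of the weight. To find a centroid, assign each weighted object to a node containing it and take a weighted centroid of the clique tree (cf. [GRE84]).

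A set $C$ is *convex* if it contains every induced path between two of its vertices [FJ86]. Equivalently, $N(Z)$ is a clique for every component $Z$ of $H-C$. By this criterion, the following are convex in a chordal graph:

- closed neighbourhoods;
- $Y\cup N(Y)$ and $V\setminus Y$, for a branch $Y$;
- the union of the nodes in a subtree of a clique tree.

Intersections of convex sets are convex. The *hull* of a set is its smallest convex superset. It is computed by repeatedly adding an induced path that violates convexity.

### 2.4 Related work

The closest result is the bound of [SZU23] quoted above. For $T=E$, [CSB22] gives ratio $O(\log n)$ against the verification number. For weighted full search, [CS23b] compares with the largest verification cost in the equivalence class, a benchmark that also equals 1 on an unweighted path. Greenewald et al. [G+19] compete with the optimal policy on trees. Dereniowski et al. [DKUZ17] obtain ratio $O(\sqrt{\log n})$ for the different problem of deterministic search in weighted trees.

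Our deterministic rule adds targets and costs to OptSingle of Hauser and Bühlmann [HB14], whose implementation can take exponential time. Its analysis follows the pattern of greedy set cover and its interactive version [GB10]. Section 4 uses sparse covers by ball growing [AP90] and multiplicative weights [AHK12].

## 3 Results

**Theorem 3.** *There is a randomized algorithm, running in expected polynomial time, that always orients $T$. On every ground truth, its expected number of interventions is*
$$O\Big(\min\big\{\sqrt{\log n},\ \log\omega\cdot\log\log n\big\}\cdot\log\log n\Big)\cdot\mathrm{OPT}.$$

**Theorem 4.** *There is a deterministic polynomial time algorithm that orients $T$ at cost at most $(1+\ln|T|)\,\mathrm{OPT}_{\det}$. Unless P = NP, no such algorithm achieves ratio $(1-\varepsilon)\ln|T|$ for a fixed $\varepsilon>0$ and all large $|T|$, even with unit costs.*

The first bound of Theorem 3 balances two phases by means of a parameter $\lambda$. The first phase spends $O(\log n/\lambda)\cdot\mathrm{OPT}$ queries to cover the remaining targets by sets having plans of depth $\lambda$. The second follows those plans with $O(\lambda(\log\log n)^2)\cdot\mathrm{OPT}$ queries.

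### 3.1 Blocks and regions

**Definition 5.** A *block* is a set $C\setminus S$, where $C$ is convex and each vertex of $S\subseteq C$ is adjacent to all other vertices of $C$. Disjoint sets $B_1,\dots,B_q$ are *free* if the edges inside none of them can be directed so that every choice of orientations of the graphs $H[B_i]$ yields an orientation of $H$.

**Lemma 6.** *(a) A single block is free. (b) If $X$ is a block of $H$, every block of $H[X]$ is a block of $H$. (c) Chain components are blocks.*

Let $\mathrm{opt}(W)$ be the randomized optimum on $H$ with target set $W$.

**Lemma 7.** *Let $X$ be a block. The randomized optimum for targets $W$ in $H[X]$ equals $\mathrm{opt}(W)$. If $B_1,\dots,B_q$ are free in $H[X]$ and $W_i\subseteq T(B_i)$, then $\sum_i\mathrm{opt}(W_i)\le\mathrm{opt}(\bigcup_iW_i)$.*

We can therefore treat connected components separately. Until Section 3.5, assume that $H$ is connected.

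After some queries, each chain component that contains a target defines a *region*: the hull, within that component, of the ends of its targets. Regions are connected blocks, and further queries only shrink or divide them. Since the complement of a branch is convex, **a region meets a branch only if one of its targets does**.

The algorithm works in *rounds*. In a round, it treats each current region $X$ as a graph of its own, makes queries in $H[X]$, and replaces $X$ by the resulting regions. By Fact B and Lemma 7, we always have
$$\sum_{\text{current regions }X}\mathrm{opt}(T(X))\le\mathrm{OPT}.\tag{1}$$

We use three routines. The second is a weighted form of the Meek separator of [SZU23].

**Lemma 8.** *Let $K$ be a clique of a connected chordal graph, and let $\mu$ be nonnegative vertex weights.*

*(a) With $O(1)$ expected queries, we can ensure that every chain component $X'$ has $\mu(X'\cap K)\le\frac34\mu(K)$.*

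*(b) If $K$ is a centroid for weights on vertices or edges, then $O(\log\omega)$ expected queries leave at most half of that weight in each chain component.*

*(c) For any branch $Y$, with $O(1)$ expected queries we can ensure that every chain component $X'$ meeting at least two branches has $\mu(X'\cap Y)\le\frac34\mu(Y)$.*

### 3.2 Plans and witnesses

Set $L=\lceil4\log n\rceil$, $\Delta=L+2$, $\eta=1/(16L\Delta)$ and $r_{\max}=\lceil\log n/\log\log n\rceil$.

A *labelled system* has *items* $I\subseteq T$ and a set of *coordinates* contained in $V$. Each coordinate $x$ gives each item $e$ a label $\pi_x(e)$, possibly the special symbol $*$. For $J\subseteq I$, define
$$F(J)=\{x:\ \pi_x\text{ takes the value }*\text{ or two different values on }J\}.$$
The map $F$ is monotone, and $F(J\cup J')=F(J)\cup F(J')$ whenever $J$ and $J'$ intersect.

Certain nonempty sets of at most $L$ items are declared *seeds*. We require a polynomial time procedure that finds a seed in a given set if there is one.

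**Definition 9.** A *witness of depth* $0$ is a seed. A *witness of depth* $r$ is a list of $L$ witnesses $W_1,\dots,W_L$ of depth $r-1$ such that each coordinate lies in $F(W_j)$ for at most $L/2$ indices $j$. As a set of items, a witness is the union of its seeds.

A *plan of depth* $r$ is a rooted tree whose root has level $r$ and in which levels drop by one along each edge. Each node $v$ carries a set $I_v$ of items and nonnegative weights $\mu_v$ on the coordinates, subject to three conditions.

- **(P1)** At the root, $I_v=I$ and $\mu_v(F(I))\le2$.
- **(P2)** At level 0, $I_v$ contains no seed.
- **(P3)** If $v$ has positive level, $\emptyset\ne J\subseteq I_v$ and $\mu_v(F(J))\le\eta$, then some child $u$ has $J\subseteq I_u$ and $\mu_u(F(J))\le2$.

**Theorem 10.** *Given a labelled system and $1\le r\le r_{\max}$, one can find in polynomial time either a plan or a witness of depth $r$.*

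A *descent* $W_0\supseteq\dots\supseteq W_r$ in a witness chooses one of the $L$ list entries at each step and ends at a seed.

**Lemma 11.** *Suppose each descent in a witness $W_0$ of depth $r\ge1$ is assigned an orientation such that:*

*(i) for every $i$ and every vertex $x\notin F(W_i)$, the set $\mathrm{Pa}(x)$ depends only on the first $i$ steps;*

*(ii) every set of fewer than $r$ queries that orients $W_r$ meets $F(W_r)$.*

*Then $\mathrm{opt}(W_0)\ge r/8$.*

### 3.3 Splitting a region

A *split* of a region $X$ for vertex weights $\mu$ is a set of queries after which every region has weight at most $\frac78\mu(X)$. Lemma 8(b) gives a split of expected cost $O(\log\omega)$. Our first use of Theorem 10 bounds the cost in terms of the optimum instead.

**Lemma 12.** *For any region $X$ and weights $\mu$, a split can be found with $O(\log\log n)\cdot\mathrm{opt}(T(X))$ expected queries, in expected polynomial time.*

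### 3.4 Choosing the weights

Our second use of Theorem 10 chooses weights for which few splits suffice. It needs a particular clique tree.

**Lemma 13.** *One can compute in polynomial time a clique tree $\mathcal K$ of $H$ with the following property. For every clique $Q$, some set of at most $\ell=\lfloor\log n\rfloor+1$ nodes contains an end of every tree edge $\{t,t'\}$ with $t\cap t'\subseteq Q$.*

Root $\mathcal K$ arbitrarily. Let $\mathcal K_x$ be the subtree of nodes containing $x$, and let $t(e)$ be the highest node containing $e$. The *global system* has coordinates $V$, single items as seeds, and labels
$$\pi_x(e)=\begin{cases}*&\text{if }x\in e,\\ \mathsf{in}&\text{if }x\in t(e)\setminus e,\\ \text{the node of }\mathcal K_x\text{ closest to }t(e)&\text{otherwise.}\end{cases}$$
Its item set may be any subset of $T$.

**Lemma 14.** *A global witness $W$ of depth $r$ has $\mathrm{opt}(W)\ge r/8$.*

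**Lemma 15.** *List the targets by the position of $t(e)$ in a preorder of $\mathcal K$. For every block $X$ and vertex $x\notin X$, the label $\pi_x$ changes at most $\kappa=2(\ell+3)^2$ times along $T(X)$.*

**Lemma 16.** *Suppose the targets of a region are covered by $M$ sets, each with a given global plan of depth $r\ge1$. Then $O(r\log\log n+\log M)$ rounds orient them. Each round splits every surviving region for weights computable in polynomial time.*

Fix $1\le\lambda\le r_{\max}$. Call a set $W$ *easy* if Theorem 10 returns a global plan of depth $\lambda$ for it. Otherwise $\mathrm{opt}(W)\ge\lambda/8$ by Lemma 14.

**Lemma 17.** *Let $X$ be a region and let $W\subseteq T(X)$ not be easy. In expected polynomial time, we can make $O(\mathrm{opt}(W)/\lambda)$ expected queries and set aside at most $\lambda\log n$ easy subsets of $W$, so that each resulting region contains at most $\frac{15}{16}|W|$ of the other targets of $W$.*

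### 3.5 Deterministic subset search

The vertices whose query orients a given edge form an interval of the Hasse diagram [CS23a, Theorem 10]. The following form of that statement depends only on the answer to the query, and lets us evaluate the greedy rule efficiently.

**Lemma 18.** *For $e=\{u,v\}$, let $A_e$ be the component containing $e$ in $H-(N(u)\cap N(v))$. A query at $x$ orients $e$ if and only if $e$ meets $\mathrm{Des}[x]$ and $A_e$ meets $\mathrm{Pa}[x]$.*

## 4 Finding a plan or a witness

This section proves Theorem 10. For weights $\mu$, put $d_\mu(e,f)=\mu(F(\{e,f\}))$. This satisfies the triangle inequality, although $d_\mu(e,e)$ may be positive.

**Covers.** Given $J$ and $\mu$, we can compute nonempty *clusters* inside $J$ such that:

1. every nonempty $J'\subseteq J$ with $\mu(F(J'))\le\eta$ lies in a cluster;
2. each cluster has $d_\mu$-diameter at most $\Delta\eta$;
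3. the cluster sizes sum to at most $2|J|$.

To do so, take the items with $d_\mu(e,e)\le\eta$ and join those at distance at most $\eta$. Around any remaining item, consider the balls $U_j$ of radius $j$ in the remaining graph. Find the least $j$ with $|U_{j+1}|\le2|U_j|$, output $U_{j+1}$, delete $U_j$, and repeat.

Property 3 is immediate, and property 2 follows from $j\le\log|J|\le2\log n$. A set as in property 1 is a clique of this graph. It is therefore covered when its first member is deleted.

**The recursion.** We call $\mathrm{Plan}(I,0,r)$, where $\mathrm{Plan}(J,\mu,r)$ is defined as follows.

1. If $r=0$, return a seed in $J$ as a witness if one exists. Otherwise return the leaf $(J,\mu)$.
2. Set $p(x)=1$ for every coordinate. For $j=1,\dots,L$:
   - Let $\sigma_j$ be $p$ normalized to total weight 1, and put $\mu_j=\mu+\sigma_j$.
   - Compute clusters for $(J,\mu_j)$, and call $\mathrm{Plan}(J',\mu_j/\eta,r-1)$ on each cluster $J'$.
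   - If no call returns a witness, return the node $(J,\mu_j)$ with the returned trees as children.
   - Otherwise, let $W_j$ be a returned witness and double $p$ on $F(W_j)$.
3. Return the witness $(W_1,\dots,W_L)$.

**Returned trees are plans.** Conditions (P1) and (P2) are clear. A set $J'$ as in (P3) lies in a cluster. The weights of the corresponding child are $\mu_j/\eta$ plus weights of total at most 1, so they give $F(J')$ weight at most 2.

**Returned lists are witnesses.** Every call except the first has $d_\mu$-diameter at most $\Delta$ on $J$. We claim that a set $W$ returned as a witness by such a call satisfies
$$\mu(F(W))\le2L\Delta.\tag{2}$$
For a seed, fix $e\in W$. Then $F(W)=\bigcup_{f\in W}F(\{e,f\})$, which has weight at most $L\Delta$.

For $r>0$, induction applied to the recursive calls gives
$$\mu_j(F(W_j))\le2L\Delta\eta=1/8.\tag{3}$$
Choose $e_j\in W_j$. Then $F(W)$ is the union of the sets $F(W_j)$ and $F(\{e_1,e_j\})$. Its weight is at most $L/8+L\Delta$, which proves (2).

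Inequality (3) thus holds in every call, including the first. Since $\sigma_j\le\mu_j$, each iteration multiplies the total of $p$ by at most $9/8$. A coordinate doubled $c$ times satisfies $2^c\le n(9/8)^L$. Hence $c\le L/4+L\log(9/8)<L/2$, as required.

**Running time.** The item sets at recursion depth $i$ have total size at most $(2L)^i|I|$, and $(2L)^{r_{\max}}=n^{1+o(1)}$. All weights are rationals of polylogarithmic length. The total time is therefore polynomial. ∎

## 5 Conclusion and discussion

The benchmark proposed in [CS23a] permits guarantees that verification numbers cannot give. Against it, deterministic subset search has threshold $\ln|T|$, while randomized subset search admits a sublogarithmic ratio.

We do not know whether Theorem 3 is tight, and we prove no hardness result for randomized algorithms. It remains open whether a ratio polynomial in $\log\log n$ is possible for every clique number. Our randomized bounds also assume unit costs and atomic interventions.

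## Appendix A: Deferred proofs

### A.1 Blocks and regions

**Proof of Lemma 2.** Suppose $c\notin\mathrm{Des}[x]$ is adjacent to $d\in\mathrm{Des}[x]$. Then $c\to d$. If $d\ne x$, then $c$ is also adjacent to the predecessor of $d$ on a directed path from $x$, because parent sets are cliques. Repeating this gives $c\to x$.

Thus $\mathrm{Des}[x]$ is the stated component, and it is the same in all consistent orientations. Every edge with exactly one end in it is oriented, as is every edge at $x$. ∎

**Proof of Lemma 6.** (a) Let $X=C\setminus S$. Put $S$ first in a fixed order, followed by $X$. For each component $Z$ of $H-C$, direct the edges meeting $Z$ as in an orientation of $H[Z\cup N(Z)]$ that starts with the clique $N(Z)$. For any orientation of $H[X]$, the result is acyclic and all its parent sets are cliques.

(b) Let $X=C\setminus S$, and let $C'\setminus S'$ be a block of $H[X]$. An induced path between vertices of $C'\cup S$ lies in $C$. If it meets $S$, it has no interior vertex outside $S$. Otherwise it lies in $X$, and hence in $C'$. So $C'\cup S$ is convex, and $(C'\cup S)\setminus(S'\cup S)$ is a block.

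(c) Let $S$ be the set of outside parents of a chain component $X$. It is a clique whose vertices are adjacent to all of $X$. Suppose an induced path has its ends in $X\cup S$ and a nonempty interior outside that set. Its ends are nonadjacent, so both lie in $X$. It has no v-structure, so one of its end arcs points into an end. The tail of that arc lies in $S$, a contradiction. Hence $X\cup S$ is convex. ∎

**Proof of Lemma 7.** Write $\mathrm{opt}_B$ for the optimum in $H[B]$, and consider free sets $B_i$ in any chordal graph. By the minimax theorem, each $H[B_i]$ has a distribution of orientations on which every algorithm makes at least $\mathrm{opt}_{B_i}(W_i)$ expected queries. Draw from these distributions independently and direct the other edges as in Definition 5.

Conditioned on the other draws, the queries that an algorithm makes in $B_i$ form a valid algorithm for $H[B_i]$. The optimum for $\bigcup_iW_i$ is therefore at least $\sum_i\mathrm{opt}_{B_i}(W_i)$.

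Applied to the single block $X$, this gives $\mathrm{opt}\ge\mathrm{opt}_X$. Restriction gives $\mathrm{opt}\le\mathrm{opt}_B$ for every $B$ containing the targets. Both claims follow. ∎

**Proof of Lemma 8.** The true orientation orders every clique linearly. We may assume that the relevant total weight is positive.

(a) Query vertices $x\in K$, drawn in proportion to $\mu$, until the vertices before $x$ and the vertices after $x$ each weigh at most $\frac34\mu(K)$. A trial succeeds with probability at least $1/2$. Then apply Lemma 2.

(b) A chain component with more than half of the weight is unique and meets $K$. While there is one, apply (a) with unit weights on its intersection with $K$. This can happen only $O(\log\omega)$ times.

(c) First work in $H[Y]$, with a centroid $K'$ for $\mu$. Put $a(y)=y$ for $y\in K'$. For other $y$, let $a(y)\in K'$ be a neighbour of the branch of $K'$ containing $y$. Draw $y$ in proportion to $\mu$ and query $x=a(y)$.

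With probability at least $1/4$, the vertices $y'$ with $a(y')$ at or after $x$ weigh at least $\frac34\mu(Y)$. By Lemma 2, they all lie in $\mathrm{Des}[x]$, except possibly those in a branch of $K'$ containing a parent of $x$. There is at most one such branch, and it weighs at most $\frac12\mu(Y)$. In that event, $\mathrm{Des}[x]$ computed in $H[Y]$ weighs at least $\frac14\mu(Y)$. Repeat until this last condition holds.

Now let a chain component $X'$ of the whole graph meet $Y$ and another branch of $K$. Let $z$ be its first vertex in a topological order. The parents of $z$ are adjacent to all of $X'$, so they lie in $K$. The connected set $X'\cup Y$ avoids them, which gives $x\in\mathrm{Des}[z]$. Hence $X'\not\subseteq\mathrm{Des}(x)$, and Lemma 2 shows that $X'$ avoids $\mathrm{Des}[x]$. ∎

### A.2 Witnesses give lower bounds

**Proof of Lemma 11.** Choose a uniformly random descent and reveal it gradually. When $x$ is queried, extend the revealed prefix until its last set $W_i$ satisfies $x\notin F(W_i)$ or $i=r$. By (i), the revealed prefix determines the answer, so the unrevealed steps remain uniform.

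Each newly revealed step ends the extension with probability at least $1/2$. A query therefore reveals at most two steps in expectation. By Markov's inequality, after $\lfloor r/4\rfloor$ queries the descent is still incomplete with probability at least $1/2$.

In that event, no query lies in $F(W_r)$, since $F$ is monotone. By (ii), the algorithm has not finished. It makes at least $(\lfloor r/4\rfloor+1)/2\ge r/8$ expected queries. ∎

### A.3 Splitting a region

**Proof of Lemma 12.** Work in $H[X]$, with a centroid $K$ for $\mu$. Define a labelled system whose coordinates are $K$ and whose items are the targets not inside $K$. Its labels are
$$\pi_x(e)=\begin{cases}0&\text{if }x\notin N(Y_e),\\ 1&\text{if }x\text{ is adjacent to both ends of }e,\\ *&\text{otherwise.}\end{cases}$$
When we ask for depth $r$, a seed is a set of $r$ items with distinct branches.

*Step 1: a witness of depth $r$ implies $\mathrm{opt}(T(X))\ge r/8$.* For a descent, let $P_i$ be the set of coordinates with label 1 throughout $W_i$. Let $Z_i=P_i\cup F(W_i)$, the coordinates whose label is not 0 throughout $W_i$. Then
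$$P_0\subseteq\dots\subseteq P_r\subseteq Z_r\subseteq\dots\subseteq Z_0\subseteq K.$$
Order $K$ so that all these sets are prefixes, breaking ties by a fixed order. Put $K$ first and direct the other edges in a fixed way, as in the proof of Lemma 6(a). Condition (i) of Lemma 11 holds.

For (ii), take fewer than $r$ queries, none of them in $F(W_r)$. They miss $Y_e$ for some $e\in W_r$. Since $N(Y_e)\subseteq Z_r$, the set $Z_r\cup Y_e$ is ancestral. The set $P_r\cup e$ is a clique, so we can reorient $Z_r\cup Y_e$ to start with $P_r$ in its present order, followed by the ends of $e$ in either order. Only vertices of $F(W_r)\cup Y_e$ change their parents. Thus $e$ is not oriented, and Lemmas 11 and 7 give the claim.

*Step 2: choosing the depth.* Apply Theorem 10 for $r=1,\dots,r_{\max}$. If it never returns a plan, then $\mathrm{opt}(T(X))\ge r_{\max}/8$, and Lemma 8(b) is cheap enough. Otherwise take the first plan. Its depth satisfies $r\le9\,\mathrm{opt}(T(X))$, by Step 1 and $\mathrm{opt}(T(X))\ge1$.

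*Step 3: for every region $X'$ arising in $H[X]$, deleting the items of one branch leaves a set $J'$ of its items with $F(J')\subseteq X'$.* Write $X'=C\setminus S$. A coordinate in $S$ has label 1 on all items of $X'$.

The clique $K\setminus C$, if nonempty, lies in one component $Z$ of $H[X]-C$. Suppose a branch $Y$ meets $C$ and has a neighbour in $K\setminus C$. A path from that neighbour through $Y$ first enters $C$ in $N(Z)\cap Y$. Since $N(Z)$ is a clique, at most one branch is of this kind. Items of $X'$ in other branches have label 0 at every coordinate of $K\setminus C$.

*Step 4: following the plan.* Call a region *heavy* if it weighs more than $\mu(X)/2$. There is at most one, and we stop if there is none. Maintain a node $v$ and a set $J\subseteq I_v$ with $\mu_v(F(J))\le2$. Start with the root and all items.

While $J\ne\emptyset$ and $v$ has positive level, do the following.

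1. Repeatedly apply Lemma 8(a) to $\mu_v$ restricted to the part of $F(J)$ in the heavy region. After $O(\log(1/\eta))$ applications, the heavy region $X'$ has $\mu_v(F(J)\cap X')\le\eta$.
2. Delete from $J$ the items outside $X'$ and those of a branch as in Step 3, found by trying all branches. Now $\mu_v(F(J))\le\eta$.
3. If $J\neq\emptyset$, move to a child given by (P3).

At the end, $J$ meets fewer than $r$ branches, and at most $r$ branches have been discarded. The targets of the heavy region thus meet fewer than $2r$ branches, and so does the region itself.

Apply Lemma 8(c) to each of these branches and Lemma 8(a) to $K$, all with weights $\mu$. If a region that is still heavy meets two branches, it weighs at most $\frac34\mu(X)$. Otherwise it meets branches of total weight $b\le\frac12\mu(X)$, and it weighs at most $b+\frac34(\mu(X)-b)\le\frac78\mu(X)$.

The expected number of queries is $O(r\log(1/\eta))=O(r\log\log n)$. ∎

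### A.4 Choosing the weights

**Proof of Lemma 13.** Take any clique tree and its centroid decomposition, which has at most $\ell$ levels. The nodes containing a clique $S$ form a subtree. Let $c(S)$ be the first of them removed by the decomposition. In the decomposition, $c(S)$ is an ancestor of, or equal to, every node containing $S$. As $S$ ranges over the subsets of $Q$, it therefore takes at most $\ell$ values.

Process each original edge $\{t,t'\}$ once, and put $S=t\cap t'$. Deleting this edge divides the current tree in two, say with $c(S)$ on the side of $t$. Reconnect the sides by $\{c(S),t'\}$. The vertices occurring on both sides are exactly those of $S$, so the result is a clique tree and $c(S)\cap t'=S$. In the final tree, every edge with intersection $S$ has $c(S)$ as an end. ∎

**Proof of Lemma 14.** For a nonempty set $J$ of targets, let $C(J)$ be the hull of their ends. Let $S(J)$ consist of the vertices of $C(J)$ adjacent to all these ends, and put $B(J)=C(J)\setminus S(J)$. Closed neighbourhoods are convex, so $B(J)$ is a block.

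We claim that $B(J)\subseteq F(J)$. A vertex $x\notin F(J)$ has a constant label other than $*$ on $J$.

- If the label is $\mathsf{in}$, then $x$ is adjacent to all the ends, so $x\notin B(J)$.
- If it is a node $p$, consider the nodes whose closest node in $\mathcal K_x$ is $p$. They form a subtree in which only $p$ contains $x$. Their union is convex, and the neighbours of $x$ in it form a clique. Deleting $x$ therefore leaves a convex set containing all the ends. Hence $x\notin C(J)$.

If $\emptyset\ne J'\subseteq J$, then $B(J')\subseteq B(J)$. Moreover, $B(J')$ is a block of $H[B(J)]$, as the sets $C(J')\cap B(J)$ and $S(J')\cap B(J)$ show.

For a descent, use Lemma 6(a) to direct the edges not inside $B(W_0)$. At step $i$, use it to direct the edges of $H[B(W_{i-1})]$ not inside $B(W_i)$. This gives condition (i) of Lemma 11. The last block $B(W_r)$ is a single target. It can be reversed without changing any parent set outside it, which gives (ii). ∎

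**Proof of Lemma 15.** Write $X=C\setminus S$. Since $x\notin X$, the label $*$ does not occur.

Suppose $x\in S$. Each $e\in T(X)$ shares a node with $x$. So either $t(e)\in\mathcal K_x$, or $t(e)$ is a proper ancestor of the top node of $\mathcal K_x$. Targets of the second kind come first and share a label. There is at most one change.

Otherwise, $x$ lies in a component $Z$ of $H-C$, and $Q=N(Z)$ is a clique. The nodes meeting $Z$ form a subtree $\mathcal K_Z\supseteq\mathcal K_x$, and each of them is contained in $Z\cup Q$. We first count the labels on $T(X)$.

- If $e\subseteq Q$, then $t(e)$ lies on the path from the root to a fixed node containing $Q$. This path gives at most two labels besides $\mathsf{in}$.
- If $e\not\subseteq Q$, then $t(e)\notin\mathcal K_Z$. The path from $t(e)$ to $\mathcal K_x$ enters $\mathcal K_Z$ by an edge whose intersection lies in $Q$. Both ends of that edge have the same closest node in $\mathcal K_x$ as $t(e)$. By Lemma 13, these targets give at most $\ell$ labels.

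So there are at most $\ell+3$ labels. We now bound how often two of them alternate.

Distinct node labels $p,p'$ come from disjoint subtrees. One of those subtrees has a top node with no descendant in the other. The descendants of that node are consecutive in preorder, which excludes the pattern $p,p',p,p'$.

Suppose nodes $a_1,b_1,a_2,b_2,a_3$, in preorder, give the labels $\mathsf{in},p,\mathsf{in},p,\mathsf{in}$. The $a_i$ lie on one root path, so $b_1$ is below $a_1$ and $b_2$ is below $a_2$. Since $a_1,a_2\in\mathcal K_x$, the node $p$ is an ancestor of $b_1$ and lies at or below $a_2$. Then $b_1$ is below $a_2$, although it precedes $a_2$. This is a contradiction.

Each pair of labels thus accounts for at most four changes, and $4\binom{\ell+3}{2}\le\kappa$. ∎

**Proof of Lemma 16.** Put $s=\lceil1+4\kappa/\eta\rceil$, so $\log s=\Theta(\log\log n)$.

*Cutting a set.* Let $X'$ be a block. Suppose $J\subseteq T(X')$ has $\mu(F(J))\le2$ and $\mu(F(J)\cap X')\le\eta/2$. List $J$ as in Lemma 15. Give each gap between consecutive items the weight of the coordinates outside $X'$ that change there. The gaps weigh at most $2\kappa$ in total.

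Scan the list, and cut whenever the gaps inside the current segment would weigh more than $\eta/2$. This gives at most $s$ segments $J'$, each with $\mu(F(J'))\le\eta$.

*Tokens.* Each region holds tokens $(v,J)$, where $v$ is a node of one of the plans, $\emptyset\ne J\subseteq I_v$ and $\mu_v(F(J))\le2$. The sets $J$ partition the targets of the region. By (P2), every token has positive level. Its *value* is $s^{2\,\mathrm{level}(v)}$. Let $\Psi$ be the total value in the region. Starting from the roots gives $\Psi\le Ms^{2r}$.

*One stage.* Form the weights
$$\xi=\sum_{(v,J)}s^{2\,\mathrm{level}(v)}\,\mu_v|_{F(J)},$$
whose total is at most $2\Psi$. After $O(\log(s/\eta))=O(\log\log n)$ rounds of splits for $\xi$, every resulting region $X'$ has $\xi(X')\le\eta\Psi/(2s)$.

Fix such an $X'$. The tokens with $\mu_v(F(J)\cap X')>\eta/2$ have total value at most $\Psi/s$. Restrict them to $T(X')$ and keep their nodes.

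Restrict every other token to $T(X')$, cut it into at most $s$ segments, and move each segment to a child using (P3). These new tokens also have total value at most $\Psi/s$. Discard empty tokens throughout.

A stage thus multiplies $\Psi$ by at most $2/s$. After $O(r+\log M/\log s)$ stages, no token remains, and hence no target does. ∎

**Proof of Lemma 17.** Work in $H[X]$. Put $m=|W|$, and let $K$ be a centroid for unit weights on $W$. Since $\mathrm{opt}(W)\ge\lambda/8$, we can afford $O(1)$ queries.

Call $e\in W$ *exposed* if some $a(e)\in K$ is an end of $e$, or lies in $N(Y_e)$ and is not adjacent to both ends. Every other target lies inside a branch $Y$, with both ends adjacent to all of $N(Y)$. Let $W_Y$ be the set of these targets in $Y$.

*Case 1: at least $m/4$ targets lie inside $K$.* Put unit weight on one end of each and apply Lemma 8(a). Every chain component misses at least $m/16$ targets.

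*Case 2: at least $3m/4$ targets are exposed.* Query $x=a(e)$ for a uniformly random exposed $e$. Repeat until at least $m/16$ exposed targets $f$ have $a(f)$ at or before $x$, and at least $5m/8$ have $a(f)$ at or after $x$. If the exposed targets are ranked by $a(\cdot)$, every rank in $[m/16,\,m/8+1]$ succeeds. So a trial succeeds with probability at least $1/16$.

There are now three kinds of chain component.

- One that avoids $K$ lies in a branch and contains at most $m/2$ targets.
- One that avoids $\mathrm{Des}[x]$ misses every $f$ with $a(f)$ at or after $x$, except possibly those meeting a branch that contains a parent of $x$. There is at most one such branch, so it misses at least $m/8$ targets.
- One that meets $K$ and lies in $\mathrm{Des}(x)$ has every vertex of $K$ up to $x$ as an outside parent. By Fact B, it contains no $f$ with $a(f)$ at or before $x$. It misses at least $m/16$ targets.

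*Case 3: neither case applies.* The sets $W_Y$ then contain more than $m/4$ targets in total. Let $Y^\circ$ consist of the vertices of $Y$ adjacent to all of $N(Y)$. The set $Y^\circ\cup N(Y)$ is convex, being an intersection of $Y\cup N(Y)$ with closed neighbourhoods.

Put $K$ first, and apply the construction of Lemma 6(a) in each $H[Y\cup N(Y)]$ with $S=N(Y)$. This shows that the sets $Y^\circ$ are free. By Lemma 7,
$$\sum_Y\mathrm{opt}(W_Y)\le\mathrm{opt}(W).$$

If more than $\lambda\log n$ sets $W_Y$ are nonempty, then $\log n\le\mathrm{opt}(W)/\lambda$, and we apply Lemma 8(b).

Otherwise, set aside the nonempty easy sets $W_Y$. At most $8\,\mathrm{opt}(W)/\lambda$ nonempty sets remain. Apply Lemma 8(c) to each of their branches, with unit weight on one end of each target of $W_Y$.

A chain component meeting two branches now retains at most three quarters of $\bigcup_YW_Y$, so it retains at most $15m/16$ targets. Any other chain component contains at most $m/2+m/4$ targets. ∎

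### A.5 Randomized subset search

**Proof of Theorem 3.** We give an algorithm for each term of the minimum and run the one with the better bound. Both have polynomially many steps, each taking expected polynomial time.

*First bound.* Set $\lambda=\lceil\sqrt{\log n}/\log\log n\rceil$. Call a target *active* until it is set aside. In each round, consider every region with a nonempty set $W$ of active targets. Set $W$ aside if it is easy, and apply Lemma 17 otherwise.

After $O(\log n)$ rounds, no region has an active target. By (1), each round makes $O(\mathrm{OPT}/\lambda)$ expected queries.

The targets of each remaining region are covered by the $O(\lambda\log^2n)$ easy sets that were set aside in it or its ancestors. Lemma 16 orients them in $O(\lambda\log\log n)$ further rounds. By Lemma 12 and (1), each such round makes $O(\log\log n)\cdot\mathrm{OPT}$ expected queries. The total is
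$$O\Big(\frac{\log n}{\lambda}+\lambda(\log\log n)^2\Big)\cdot\mathrm{OPT}=O\big(\sqrt{\log n}\,\log\log n\big)\cdot\mathrm{OPT}.$$

*Second bound.* Use Lemma 8(b) for all splits. Let $\Lambda$ be the largest power of two that is at most $r_{\max}$, and run phases $\lambda=\Lambda,\Lambda/2,\dots,1$.

Before splitting a region $X$ in phase $\lambda$, test whether $T(X)$ is easy for that $\lambda$. If it is, keep the plan and freeze $X$ until the next phase. By Lemma 14 and (1), at most $8\,\mathrm{OPT}/\lambda$ regions are split in any round.

The first phase uses unit vertex weights and lasts $O(\log n)=O(\Lambda\log\log n)$ rounds. Each later phase follows the stored plans of depth $2\lambda$ and lasts $O(\lambda\log\log n)$ rounds, by Lemma 16. A final phase follows the plans of depth 1 without freezing, and has at most $\mathrm{OPT}$ regions in each round.

Every phase costs $O(\log\omega\log\log n)\cdot\mathrm{OPT}$ in expectation, and there are $O(\log\log n)$ phases. ∎

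### A.6 Deterministic subset search

**Proof of Lemma 18.** If $e$ avoids $\mathrm{Des}[x]$, we can reorient the ancestral set $V\setminus\mathrm{Des}[x]$ with $e$ in either direction.

If $A_e$ avoids $\mathrm{Pa}[x]$, run maximum cardinality search starting with $\mathrm{Pa}(x)$ and then $x$. Until it enters $A_e$, every selected neighbour of $A_e$ is adjacent to both $u$ and $v$. It may therefore enter at either of them. In both cases, $x$ does not orient $e$.

Conversely, suppose both conditions hold. If $x\in e$, or exactly one end lies in $\mathrm{Des}[x]$, then $e$ is oriented by Lemma 2. Otherwise, take a shortest path in $H[A_e]$ from $\mathrm{Pa}[x]$ to $e$, ending at $u$, say. All its vertices but the first lie in $\mathrm{Des}(x)$, so its first arc points forward in every consistent orientation.

Appending $v$ gives an induced path, by minimality and because no vertex of $A_e$ is adjacent to both $u$ and $v$. The absence of v-structures now forces $u\to v$. ∎

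**Proof of Theorem 4.** Let $w$ be the costs. At each step, let $H'$ be the graph of unoriented edges and $U$ the set of unoriented targets. By Fact B, the remaining problem is the instance $(H',U)$. Its optimum is at most $\mathrm{OPT}_{\det}$, because an algorithm for the original instance can be simulated on it.

Let $g(x)$ be the minimum, over orientations of $H'$, of the number of targets that $x$ orients. The algorithm queries a vertex maximizing $g(x)/w(x)$.

*Running time.* The possible parent sets of $x$ are the sets $P\subseteq K\setminus\{x\}$, for maximal cliques $K\ni x$ of $H'$. Fix $K$. Put $B_e=e$ if $e\subseteq K$, and $B_e=N(Y_e)$ otherwise. By Lemma 2, $e$ avoids $\mathrm{Des}[x]$ exactly when $B_e\subseteq P$.

If $A_e$ avoids $K$, then no such answer orients $e$. Otherwise $A_e$ meets $B_e$, so the two conditions of Lemma 18 cannot fail together. The indicator that $x$ orients $e$ is then
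$$1-\mathbf 1[B_e\subseteq P]-\mathbf 1[A_e\cap(P\cup\{x\})=\emptyset].$$
This is submodular in $P$. Hence $g(x)$ is computed by at most $n$ submodular minimizations, each of which takes polynomial time [GLS81].

*Cost.* Let the orientation $G_x$ attain $g(x)$. Run an optimal algorithm for $(H',U)$ against the following adversary. When $x$ is queried, answer within its current chain component according to the restriction of $G_x$.

These answers are consistent, by Fact B. By restriction, the query at $x$ orients at most $g(x)$ new targets. Some set $Q$ of cost at most $\mathrm{OPT}_{\det}$ therefore has $\sum_{x\in Q}g(x)\ge|U|$.

The greedy vertex thus satisfies $w(x)\le\mathrm{OPT}_{\det}\,g(x)/|U|$, and it orients at least $g(x)$ targets. Summing over the steps bounds the total cost by $\mathrm{OPT}_{\det}\sum_{j=1}^{|T|}1/j\le(1+\ln|T|)\,\mathrm{OPT}_{\det}$.

*Hardness.* For every fixed $\varepsilon>0$, set cover on $m$ elements is NP-hard to approximate within $(1-\varepsilon)\ln m$ [DS14]. Given an instance with optimum $k$, form a clique $K$ with one vertex for each set. For each element $j$, add a vertex $y_j$ adjacent to the sets containing $j$, and a pendant target $\{y_j,z_j\}$. The graph is connected and chordal, and $|T|=m$.

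Query a minimum cover, and let $x$ be its earliest vertex in the true orientation. Each $y_j$ lies in $\mathrm{Des}[x]$ or in $\mathrm{Pa}(x)$, and at most one lies in the latter. Every target has $A_e=V$, so Lemma 18 leaves at most one target unoriented. Hence $\mathrm{OPT}_{\det}\le k+1$.

Conversely, run any algorithm against answers that put $K$ first, then the $y_j$, then the $z_j$. Place each newly queried vertex of $K$ last among those not yet queried.

Suppose neither $y_j$ nor any of its neighbours is queried. Then $y_j$, $z_j$ and the unqueried vertices of $K$ form an ancestral set containing no query, so $\{y_j,z_j\}$ is unoriented. Replacing each queried $y_j$ or $z_j$ by a set containing $j$ therefore turns the queries into a cover.

A ratio of $(1-\varepsilon)\ln|T|$ thus gives a cover of size at most $(1-\varepsilon)(k+1)\ln m$. This is at most $(1-\varepsilon/2)k\ln m$ when $k\ge2/\varepsilon$, and smaller optima are found by enumeration. It follows that P = NP. ∎
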